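# Exact Transfer Thresholds for a Class of Cascade Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers policies that are trained in a reduced order model and deployed through an inner loop that was ignored in training. Existing guarantees require slowly varying commands, which optimal policies need not produce. For outer dynamics that are affine in the inner state, we determine exactly which decoupled linear inner loops allow transfer with no assumption on the policy. The answer is given by one number $\rho$, computed from the impulse response. Without noise, if $\rho<1$, every optimal policy of every task loses only the order of the sampling time. If $\rho>1$, there is a task in which the transferred policy loses essentially its whole return, although the inner loop is stable. For nonnegative impulse responses we also find the exact threshold under small noise, which is stricter. For example, the noiseless thresholds are a latency of half a sample and a proportional gain of about $1.15$ per sample.

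## I. Introduction

Reinforcement learning policies are often trained in models that omit the fast part of a system. In an aerial vehicle, for instance, the attitude is treated as an action, and a classic controller tracks it after deployment. The designer of such a layered architecture [3] needs to know how good that controller must be for the omission to be harmless.

Rabiei, Mishra and Paternain [1] bound the loss in return by a multiple of the tracking error, and in [2] they obtain a similar bound for safety. Both results require transitions that are Lipschitz in total variation, which excludes deterministic systems. Both are informative only if consecutive commands are close. Optimal policies, however, are often discontinuous and may switch at every step. The tracking error is then of order one.

Related questions have a long history in control. Singular perturbation methods give stability or safety when the time scales are sufficiently separated [4]–[6]. The classical robustness margins of optimal regulators concern stability under regular feedback [7], [8]. Discontinuous sample-and-hold feedback tolerates errors that are a small multiple of the sampling time, where the multiple depends on the system and on the desired accuracy [9], [10]. To our knowledge, none of these works gives a necessary and sufficient condition on the inner loop for the transfer of optimal performance.

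In this work we give such a condition. Its main consequence is that a *fixed* ratio between the sampling time and the time constant of the inner loop suffices for all tasks. The tracking error may remain large, but optimality prevents it from causing a persistent loss. We identify the critical ratio and show that transfer fails below it.

The proofs use the performance difference identity [11] and the standard semiconvexity of value functions [12]. Comparing a trajectory with its own time shifts is an idea from the theory of Zames–Falb multipliers [13]. Counterexamples built from cycles or in high dimension appear in [14], [15].

Section II formalizes the problem and Section III states the results. Section IV evaluates the thresholds for common controllers. The proofs are in the Appendix.

## II. Problem Statement

Let $h\in(0,1]$ be the sampling time and $T\in(0,\infty]$ the horizon. Put $N=\lfloor T/h\rfloor$ and $\gamma=e^{-\lambda h}$, with $\lambda\ge0$. The reduced order model has state $S_t\in\mathbb R^n$ and dynamics

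$$S_{t+1}=S_t+hf(S_t,u_t)+\xi_t .\tag{1}$$

The command $u_t=(u_t^1,\dots,u_t^d)$ lies in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, a compact subset of the unit ball. Each block may be a vector, and the sets $\mathcal X_i$ need not be convex. The reward per step is $hr(S_t,u_t)$. We call a function $F$ *$c$-semiconvex* if $F+c|\cdot|^2/2$ is convex.

**Assumption 1.** The functions have the form $f(s,x)=f_0(s)+G(s)x$ and $r(s,x)=r_0(s)+b(s)\cdot x$. For all $|x|\le1$, both $f(\cdot,x)$ and $r(\cdot,x)$ are bounded by $L$ and $L$-Lipschitz, the Jacobian of $f(\cdot,x)$ is $L$-Lipschitz, and $r(\cdot,x)$ is $L$-semiconvex. Either $T<\infty$ or $\lambda>2L$.

This covers smooth nonconcave rewards and their maxima. No regularity is asked of the optimal policy.

**Assumption 2.** The noise $\xi_t$ has mean zero and is independent of everything determined up to time $t$. For some $\sigma\in[0,1]$, $\mathbb E|\xi_t|^2\le\sigma^2h$.

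A *task* is a model that satisfies these two assumptions. Its optimal values satisfy $V_t=\max_{x\in\mathcal X}Q_t(\cdot,x)$, with $V_N=0$ if $N<\infty$, where

$$Q_t(s,x)=hr(s,x)+\gamma U_t(s+hf(s,x)),\qquad U_t(z)=\mathbb E\,V_{t+1}(z+\xi_t).$$

In the full state system the commands act through the inner state $X_t$:

$$S_{t+1}=S_t+hf(S_t,X_t)+hw_t+\xi_t,\qquad X_t^i=\sum_{l\ge0}k_l^i\,u_{t-l}^i .\tag{2}$$

The commands $u_t\in\mathcal X$ with $t<0$ are arbitrary and describe the initial condition of the inner loop. The disturbance $w_t$ is determined at time $t$ and satisfies $|w_t|\le1$. It accounts for any other model error.

**Assumption 3.** The scalar kernels satisfy $\sum_lk_l^i=1$ and $|k_l^i|\le A\vartheta^l$ for some $A>0$ and $\vartheta\in(0,1)$.

Thus each loop is stable and has no steady-state error. An action that is applied directly, such as the thrust in [1], has kernel $(1,0,0,\dots)$. We write $K_l^i=k_0^i+\dots+k_l^i$ for the step response, and set $k_l^i=K_l^i=0$ for $l<0$.

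Policies may be randomized and may depend on the history. Along a trajectory of (2), write $\langle a_t\rangle=h\sum_{t=0}^{N-1}\gamma^t\,\mathbb E a_t$ and $\eta_t=(V_t(S_t)-Q_t(S_t,u_t))/h$. Define

$$\mathcal L=\mathbb E V_0(S_0)-\langle r(S_t,X_t)\rangle,\qquad \mathcal R=\langle\eta_t\rangle,\qquad \mathcal W=\langle|w_t|\rangle .$$

The *transfer loss* $\mathcal L$ is the quantity of interest. The *regret* $\mathcal R$ measures how suboptimal the commands are for the reduced order model, and it vanishes for optimal policies. With a perfect inner loop and $w=0$, one has $\mathcal L=\mathcal R$ [11].

Unless stated otherwise, $C$ denotes a constant that depends only on $L,\lambda,T$ and the kernels. In particular, it is independent of $h$, $\sigma$, the state dimension, the policy and the initial condition.

## III. Transfer guarantees

For an array $g=(g_j^i)$ indexed by $1\le i\le d$ and $j\ge1$, extended by zero to $j\le0$, define

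$$y_j(g)=\sum_{i}\sum_{l\ge0}k_l^i\,g_{j+l}^i,\qquad \mathcal M(g)=\sup_{m\ge1}\frac1m\sum_{j=1}^m y_j(g).$$

The *lag index* of the inner loop is the value of the linear program

$$\rho=\sup\{\,y_0(g):\ g\ge0\text{ finitely supported},\ \mathcal M(g)\le1\,\}.\tag{3}$$

To interpret it, think of $g_j$ as how bad the command issued $j$ steps ago is for the plan that the agent prefers now. Then $y_j$ is the same quantity for the realized inner state. A plan can overtake the earlier ones only if it has lost no more than they have, so the averages of $y_1,\dots,y_m$ are bounded by the past loss rate. The next loss is at most $y_0$. Hence $\rho$ is the largest factor by which a change of plan can multiply the loss rate.

The next proposition makes the index easy to evaluate.

**Proposition 1.** Under Assumption 3:

(a) If $K_l^i\le0$ for some $i$ and some $l\ge0$, then $\rho=\infty$.

(b) If the kernels are nonnegative, $k_0^i>0$ and $k_0^ik_{l+1}^i\le k_1^ik_l^i$ for all $i,l$, then $\rho=\max_i k_1^i/k_0^i$. This applies to log-concave kernels with $k_0^i>0$.

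(c) If $\nu=\sum_l l\max_i|k_l^i|<1/3$, then $\rho\le\nu/(1-3\nu)$.

*Proof.* See Appendix A.

We can now state the main result. All negative statements below hold already for $L=d+1$, $T=1$, $\lambda=0$ and $w=0$.

**Theorem 1.** Let Assumptions 1–3 hold with $\sigma=0$.

(a) If $\rho<1$, then for every task, policy and initial condition,

$$\mathcal L\le C\,(h+\mathcal R+\mathcal W).\tag{4}$$

(b) If $\rho\ge1$, there is no constant $C$ for which (4) always holds.

(c) If $\rho>1$, there is a task, independent of $h$, with the following property. For every $h$ there are past commands and a nonempty open set of initial states from which every optimal policy of (1) earns $O(h)$ in (2), while $V_0(S_0)$ tends to a positive constant as $h\to0$.

(d) If $\rho>1$, there are also a task, a cube and $c_0>0$, all independent of $h$, with the following property. For every small $h$, some optimal policy of (1) has $\mathcal L\ge c_0$ from every initial state in the cube, with the inner loop initially at rest.

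*Proof.* See Appendix B.

Part (a) contains no term for the variation of the commands. It also compares reduced order training with training on the full system. Suppose that the sets $\mathcal X_i$ are convex, the kernels are nonnegative and $w=0$. Then $X_t\in\mathcal X$, so $\mathcal L\ge0$ for every policy, even one that observes the inner state. The transferred optimal policy is therefore within $Ch$ of the best policy for (2).

Parts (c) and (d) show that stability of the inner loop is not enough. In (c) the agent starts near a decision boundary and cycles among competing plans, although the optimal command is unique at every step but the last. Part (d) uses ties between optimal commands, and shows that a smooth initial distribution does not restore the guarantee.

Noise gives a plan another way to overtake its competitors. The next theorem shows that this moves the threshold.

**Theorem 2.** Let Assumptions 1–3 hold with nonnegative kernels, and let $k_*=\min_i k_0^i$.

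(a) If $\rho<k_*$, then for every task, policy and initial condition,

$$\mathcal L\le C\,(h+\sigma^{2/3}+\mathcal R+\mathcal W).$$

(b) If $\rho\ge k_*$, no bound $\mathcal L\le C\mathcal R+\psi(h,\sigma)$, with $\psi\to0$ as $(h,\sigma)\to0$, holds for all tasks, policies and initial conditions.

*Proof.* See Appendix C.

Strong noise in the actuated directions, which is the Gaussian case of [1], helps instead.

**Proposition 2.** Let Assumptions 1–3 hold. Suppose that $\xi_t$ is Gaussian with covariance $\sigma^2h\Pi/\ell$, where $\sigma>0$ and $\Pi$ is an orthogonal projection of rank $\ell$ with $\Pi G=G$. Then, whatever the value of $\rho$,

$$\mathcal L\le\mathcal R+C\big(\sqrt h/\sigma+\mathcal W\big),$$

where $C$ may also depend on $\ell$. If the kernels are nonnegative and $\rho<k_*$, then $\mathcal L\le C(h^{1/5}+\mathcal R+\mathcal W)$ uniformly in $\sigma\in[0,1]$.

*Proof.* See Appendix D.

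For comparison, in this setting the total variation constant of [1] has order $\sqrt h/\sigma$, and $1-\gamma$ has order $h$. The bound in [1, Theorem 1] is then of order $1/(\sigma\sqrt h)$ times the variation of consecutive commands.

## IV. Examples

### A. Sampled inner loops

Consider a continuous-time inner loop driven by held commands, and let $X_t$ be its output averaged over one sampling interval. For a noiseless plant, (2) then holds with $w_t=O(h)$. If $\varphi$ is the response of the loop to a unit ramp, then

$$K_l=\frac{\varphi((l+1)h)-\varphi(lh)}h .$$

For a stable loop with time constant $\tau$, this gives $\nu=O(\tau/h)$ as $h/\tau\to\infty$. By Proposition 1(c), $\rho<1$ when $h$ is a sufficiently large fixed multiple of $\tau$. Every optimal policy then transfers with loss $O(\tau)$.

The kernel consists of the samples of the impulse response convolved with $(1-|t|/h)^+$. If the impulse response is log-concave, so is the kernel, because marginals of log-concave functions are log-concave [16]. The conditions of Theorems 1 and 2 then become

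$$\varphi(2h)<3\varphi(h)\qquad\text{and}\qquad\varphi(2h)<2\varphi(h)+\varphi(h)^2/h .$$

The table gives their solutions, with decimals rounded.

| Inner loop | $\varphi(t)$ | $\rho<1$ | $\rho<k_0$ |
|---|---|---|---|
| Latency $\tau$ | $(t-\tau)^+$ | $h>2\tau$ | $h>\frac{3+\sqrt5}{2}\tau$ |
| Proportional, gain $K_p$ | $t-(1-e^{-K_pt})/K_p$ | $K_ph>1.15$ | $K_ph>2.22$ |
| Critically damped, frequency $\omega$ | $t-2/\omega+(t+2/\omega)e^{-\omega t}$ | $\omega h>3.52$ | $\omega h>5.07$ |

Each condition has a single threshold. Indeed, $\varphi(h)/h$ increases. Moreover, $\log\varphi(e^x)$ is concave in these cases (apply [16] to the convolution integral in logarithmic variables), so $\varphi(2h)/\varphi(h)$ decreases.

### B. A choice between two directions

Let $f(s,x)=x$ and $\mathcal X=[-1,1]$. A latency $\theta h$ with $0<\theta<1$ has kernel $(1-\theta,\theta)$. If $r(s)=\tanh|s|$, the optimal command is the sign of $s$. Suppose that $\theta>1/2$, $u_{-1}=-1$ and $0<S_0<(2\theta-1)h$. Then the state alternates between $S_0$ and $S_0-(2\theta-1)h$, and the agent never commits to a direction. By Theorem 1, no noiseless task has such a persistent loss when $\theta<1/2$.

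If instead $r(s)=\tanh s$ and $S_0=0$, the state trails the optimal one by $2\theta h$. Hence the order $h$ in (4) cannot be improved.

## V. Conclusion

We characterized the inner loops through which optimal policies of a reduced order model can be deployed unchanged. The criterion is $\rho<1$ without noise, and $\rho<\min_i k_0^i$ under small noise for nonnegative kernels.

These are worst-case criteria, so a particular task may transfer through a slower loop. Coupling between loops and nonaffine dependence on the inner state, as in a quadrotor at large angles, are covered only through $\mathcal W$. The exponents in the bounds with noise are not claimed to be sharp. The counterexample for Theorem 2 uses a growing dimension and a time-varying noise law, and the threshold for identically distributed noise in fixed dimension remains open.

## Appendix

We write $\varepsilon=h+\mathcal R+\mathcal W$. The array $e_j^i$ has a single one, in position $(i,j)$.

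### A. Proof of Proposition 1

(a) Since $K_l^i\to1$, there is a last index $l\ge0$ that minimizes $K_l^i$. For $g=e_{l+1}^i$ we have $\sum_{j=1}^my_j=K_l^i-K_{l-m}^i\le0$ and $y_0=k_{l+1}^i>0$. All positive multiples of $g$ are feasible in (3).

(b) Let $\bar\rho=\max_ik_1^i/k_0^i$. Every feasible $g$ satisfies $y_0\le\bar\rho\,y_1\le\bar\rho$. Equality holds for $g=e_1^i/k_0^i$ with a maximizing $i$.

(c) For feasible $g$, let $P_m=\sum_i\sum_{j\le m}g_j^i$ and $P^*=\sup_mP_m/m$. Since $k_0^i\ge1-\nu$ and $m+l\le2ml$ for $m,l\ge1$,

$$m\ge\sum_{j=1}^my_j\ge(1-\nu)P_m-2\nu mP^* .$$

Hence $P^*\le1/(1-3\nu)$. Finally, $y_0\le\nu P^*$. ∎

### B. Proof of Theorem 1

The proof rests on three lemmas, proved in Appendices E–G. The first connects the control problem with (3).

**Lemma 1.** Under Assumptions 1–3, for every policy there is an array $0\le g\le C$ such that, with $\mu_j^i=\inf_{l\ge j}g_l^i$ for $j\ge1$, and for all $m\ge1$,

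$$\mathcal L\le y_0(g)+C\varepsilon,\tag{5}$$

$$\frac1m\sum_{j=1}^my_j(g)\le\mathcal L+C\Big(\varepsilon+mh+\frac{\sigma}{\sqrt{mh}}\Big),\tag{6}$$

$$\frac1m\sum_{j=1}^m\Big(y_j(g)-\sum_i\mu_j^i\Big)\le\mathcal L+C\big(\varepsilon+mh+m\sigma\sqrt h\big).\tag{7}$$

The second shows that (3) tolerates errors that grow with $m$.

**Lemma 2.** Let $\rho<\rho'<\infty$ and $a_0,a_1\ge0$. If $g\ge0$ is bounded and $\frac1m\sum_{j=1}^my_j(g)\le a_0+a_1m$ for all $m$, then $y_0(g)\le\rho'a_0+Ca_1$. Here $C$ depends on $\rho'$ and the kernels.

The third provides the cycles for the counterexamples. Call a nonnegative $n$-periodic array $(\tilde g_j^i)_{j\in\mathbb Z}$ a *cycle* if $\tilde g_0^i=0$ for all $i$ and its entries sum to $n$ over all blocks and one period. Then $y_j(\tilde g)$ has mean one. Therefore

$$D_0=0,\qquad D_m-D_{m-1}=y_m(\tilde g)-1$$

defines an $n$-periodic sequence.

**Lemma 3.** If $\rho\ge1$, then for each $\delta>0$ there is a cycle with $D_m\le\delta$ for all $m$. If $\rho>1$, there is a cycle with $D_m<0$ and $\tilde g_m^i>0$ for all $i$ and $0<m<n$.

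*Part (a).* We may assume $\mathcal L>0$. Choose $\rho'\in(\rho,1)$. By (6) and Lemma 2, $y_0(g)\le\rho'\mathcal L+C\varepsilon$. Substituting into (5) gives (4).

*Parts (b) and (c).* Take a cycle from Lemma 3 and index the coordinates of $\mathbb R^n$ by $c\in\mathbb Z_n$. Define

$$f(s,x)=\beta\mathbf 1+\sum_ix^i,\qquad r(s)=\max_c\tanh s_c,$$

$$\mathcal X_i=\{v^{i,a}:a\in\mathbb Z_n\},\qquad v_c^{i,a}=-\beta\tilde g_{c-a}^i .$$

This is a task for small $\beta\in(0,1]$. In (1), no coordinate can grow by more than $\beta h$ per step, and the command $(v^{i,a})_i$ raises coordinate $a$ by exactly that amount. Hence

$$V_t(s)=h\sum_{j=0}^{N-t-1}\tanh\big(\max_cs_c+\beta hj\big).\tag{8}$$

Let $u_t^i=v^{i,t}$ for all $t\in\mathbb Z$, and let $(S_0)_c=\beta hD_c$. In (2), coordinate $c$ changes at time $t$ by $\beta h(1-y_{c-t}(\tilde g))$. It follows that

$$(S_t)_c=\beta hD_{c-t}.\tag{9}$$

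Thus coordinate $t$ equals zero and no coordinate exceeds $\beta h\delta$. By (8), $\mathcal R\le\beta\delta$. The return is $O(h)$, so as $h\to0$,

$$\mathcal L\to\int_0^1\tanh(\beta\tau)\,d\tau\ge\beta/3 .$$

Inequality (4) would give $1/3\le C\delta$ for every $\delta>0$. This proves (b).

If $\rho>1$, use the second cycle of Lemma 3. Coordinate $t$ is then the unique largest one in (9), and $u_t$ is the only command that raises it by $\beta h$ in (1). Every optimal policy therefore issues these commands, except possibly the last, which does not affect the return. The same holds if each coordinate of $S_0$ is moved by less than $\frac12\beta h\min_{0<m<n}|D_m|$. This proves (c).

*Part (d).* Keep the same cycle and the vectors $v^{i,a}$, with $\beta$ small. Take $f=\sum_ix^i$, $\mathcal X_i=[-\beta(n+1),0]^n$ and $r(s)=\chi(\max_cs_c)$. Here $\chi$ is smooth, nondecreasing, zero on $[0,\infty)$ and negative elsewhere, with $|\chi|,|\chi'|,|\chi''|\le1$. A command is optimal if, in (1), it leaves $\max_cs_c$ unchanged or nonnegative.

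Let $S_0\in[0.6\beta,0.7\beta]^n$, so that $V_0(S_0)=0$. Starting from rest, the commands $v^{i,t}$ give

$$(S_t)_c=(S_0)_c+hz_c+\beta h(D_{c-t}-t)+O(h\vartheta^t)$$

for a fixed vector $z$. During the first $N_1=\lceil1/(4h)\rceil$ steps, add to block 1 the vector $-(S_0+hz-\beta\mathbf 1/2)/(N_1h)$. It lies in $[-\beta,0]^n$ for small $h$, so the commands remain admissible.

For $th\le1/3$, all coordinates are at least $\beta/6-O(h)$, so every command is optimal. For $th>1/3$,

$$(S_t)_c=\beta/2+\beta h(D_{c-t}-t)+o(h).$$

Coordinate $t$ is then the largest, and the command is again optimal. The policy that issues these commands when they are optimal, and zero otherwise, is thus optimal for (1). Its return in (2) tends to $\int_0^1\chi(\beta/2-\beta\tau)\,d\tau<0$, uniformly on the cube. ∎

### C. Proof of Theorem 2

*Part (a).* Assume $\mathcal L>0$, and take $g,\mu$ from Lemma 1. The kernels are nonnegative and $\mu_j^i$ is nondecreasing in $j$, so

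$$y_j(g)\ge y_j(\mu)\ge\sum_i\mu_j^i\ge0\qquad(j\ge1).$$

Fix $\rho'\in(\rho,k_*)$. By (7) and Lemma 2, applied to $g-\mu\ge0$,

$$y_0(g-\mu)\le\rho'\mathcal L+C(\varepsilon+\sigma\sqrt h).\tag{10}$$

Let $M=M_0+\lceil\sigma^{2/3}/h\rceil$ for an integer $M_0\ge2$. Apply (6) with $m=Ml$ and keep only the terms with $j\ge l$. This gives

$$\sum_i\mu_l^i\le\frac{M_0}{M_0-1}\mathcal L+Cl\,(\varepsilon+\sigma^{2/3}),\tag{11}$$

where $C$ depends on $M_0$. For any $l_0\ge1$,

$$y_0(\mu)\le(1-k_*)\sum_i\mu_{l_0}^i+\sum_{l>l_0}A\vartheta^l\sum_i\mu_l^i .$$

Combining this with (5), (10) and (11) yields

$$\mathcal L\le\Big(\rho'+(1-k_*)\frac{M_0}{M_0-1}+2\sum_{l>l_0}A\vartheta^l\Big)\mathcal L+C(\varepsilon+\sigma^{2/3}).$$

The factor in parentheses is below one when $M_0$ and $l_0$ are large, depending only on the kernels.

*Part (b).* If $k_*=0$, then $\rho=\infty$ and Theorem 1(c) applies. Otherwise, order the blocks so that $k_0^1=k_*>0$. Fix $\delta>0$ and a feasible $g$ in (3) with $y_0(g)\ge k_*-\delta$. Let $J\ge\max(1,\|g\|_1)$ be an integer, and put $P_m=\sum_{j=1}^my_j(g)$. Then $P_m\le\min(m,J)$.

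The state has $N+1$ layers, numbered $0,\dots,N$, each with $I\ge2$ coordinates. Let $\mathbf 1_a$ be the indicator vector of layer $a$, and let $\mathbf e_c$ be the unit vector of coordinate $c$. Take $f=\sum_ix^i$ and $r(s)=\max_c\tanh s_c$. We measure commands in units of $\beta$, and states and noise in units of $\beta h$.

Block 1 may use any vector with $x^1\le\mathbf e_c$ for some $c$, which we call the *favored* coordinate. The other blocks may use any $x^i\le0$. All blocks are restricted to norm at most $J\sqrt I+1+1/k_*$. Thus a small $\beta\le1$, independent of $h$, puts $\mathcal X$ in the unit ball.

Fix a coordinate $c_0$ in layer $0$, and draw $c_a$ uniformly and independently in each layer $a\ge1$. Set

$$\xi_t=2J(\mathbf e_{c_{t+1}}-\mathbf 1_{t+1}/I).$$

Assumption 2 holds with $\sigma=2J\beta\sqrt h$ for small $h$. For all $t$, use the commands

$$u_t^i=-\sum_ag_{a-t}^i\mathbf 1_a+\mathbb 1_{\{i=1\}}\big(\mathbf e_{c_t}-\mathbf e_{c_{t-1}}/k_*\big),$$

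where $\mathbf e_{c_t}=0$ for $t<0$. Start $c_0$ at $0$, the rest of layer $0$ at $-2J$, and each layer $a\ge1$ at $P_a-2J+2J/I$.

In (2), at a time $t<a$, layer $a$ is at $P_{a-t}-2J+2J/I\le0$. At time $a$, coordinate $c_a$ is at $0$. The others in its layer are at $-2J$ and never increase again. At time $a+j$, coordinate $c_a$ is at most $K_{j-1}^1-K_{j-2}^1/k_*-y_0(g)$. This is at most $\delta$ for $j=1$ and at most $0$ for $j\ge2$. Hence $0\le\max_c(S_t)_c\le\delta$ at all times.

To bound the regret, run (1) from $S_t$ for $j$ steps under any policy. A coordinate other than $c_{t+1},\dots,c_{t+j}$ ends at most at $j+\delta$. Coordinate $c_{t+m}$ ends at most at $P_m$ plus the number of times it was favored. This is at most $j+J$, and it is at most $j$ unless that coordinate was favored in one of the first $\min(m,J)$ steps.

Such a step takes place before $c_{t+m}$ is revealed. At each of the first $J$ steps, the favored coordinate equals an unrevealed $c_a$ with probability at most $1/I$. Thus the expected excess of the largest coordinate over $j$ is at most $\delta+J^2/I$.

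On the other hand, issuing $u_t$ and then repeatedly raising $c_t$ brings that coordinate to $j$. Therefore $\mathcal R\le\beta(\delta+J^2/I)$ and $\liminf_{h\to0}\mathcal L\ge\beta/3$. The proposed bound would give $1/3\le C(\delta+J^2/I)$. This fails if we first take $\delta$ small and then $I$ large. ∎

### D. Proof of Proposition 2

We use the notation of Appendix E. Since the rewards are bounded and the noise is identically distributed, $\|V_t-V_{t+1}\|_\infty\le Lh$. The Bellman equation gives $\|V_t-U_t\|_\infty\le Ch$.

Restrict $V=V_{t+1}$ to a plane parallel to the range of $\Pi$, and let $\Delta$ be the Laplacian on that plane. Let $H_a$ denote Gaussian smoothing with covariance $a\sigma^2h\Pi/\ell$. Then $\|H_1V-V\|_\infty\le Ch$, and hence

$$\frac{\sigma^2h}{2\ell}\int_0^2H_a\Delta V\,da=H_2V-V\le Ch .$$

By semiconvexity, $\Delta V+C$ is a nonnegative measure. On such measures $H_1\le2^{\ell/2}H_a$ for $1\le a\le2$. Thus $\Delta U_t\le C/\sigma^2$. By semiconvexity again, the Hessian of $U_t$ along the plane has norm at most $C/\sigma^2$.

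Consider the functions $z\mapsto U_t(Y_t+\xi_t+z)$ and $z\mapsto U_{t+1}(Y_{t+1}+z)$ on the range of $\Pi$. They differ by at most $Ch$, because $Y_{t+1}=Y_t+\xi_t+O(h)$. Difference quotients with step $\sigma\sqrt h$ show that their gradients differ by at most $C\sqrt h/\sigma$. Hence

$$|\Pi(p_{t+1}-p_t)|\le C\big(\sqrt h/\sigma+|\xi_t|/\sigma^2\big).$$

Since $\Pi G=G$ and $b,G$ are Lipschitz, $\mathbb E|q_{t+1}-q_t|\le C\sqrt h/\sigma$.

Now $u_t-X_t=B_t-B_{t-1}$, where $B_t^i=\sum_{l\ge0}(1-K_l^i)u_{t-l}^i$ is bounded. Summation by parts gives $\langle q_t\cdot(u_t-X_t)\rangle\le C\sqrt h/\sigma$, and (13) below proves the first claim. For the second, use the first when $\sigma\ge h^{3/10}$ and Theorem 2(a) otherwise. ∎

### E. Proof of Lemma 1

*Regularity.* Expectations and maxima preserve Lipschitz and semiconvexity constants. If $V_{t+1}$ is $a$-Lipschitz and $c$-semiconvex, then $V_t$ has the constants

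$$hL+\gamma(1+hL)a\qquad\text{and}\qquad hL+\gamma\big((1+hL)^2c+hLa\big).$$

These recursions stay below $C$. For $T=\infty$, use $\gamma(1+hL)^2\le e^{-(\lambda-2L)h}$ and pass to the limit from finite horizons. In particular, $U_t\ge V_{t+1}-C\sigma^2h$.

Let $Y_t=S_t+hf(S_t,u_t)$. Choose measurably a subgradient $p_t$, with $|p_t|\le C$, such that for all $z$,

$$U_t(z)\ge U_t(Y_t)+p_t\cdot(z-Y_t)-C|z-Y_t|^2 .$$

Put $q_t=b(S_t)+G(S_t)^\top p_t$, and let $\hat u_t$ maximize $q_t\cdot x$ over $\mathcal X$. Define

$$g_j^i=\langle q_t^i\cdot(\hat u_t^i-u_{t-j}^i)\rangle\qquad(j\ge1).$$

Since $\mathcal X$ is a product, $0\le g\le C$. By (2), $y_j(g)=\langle q_t\cdot(\hat u_t-X_{t-j})\rangle$ for $j\ge1$.

*One step.* For all $s$, $|x|\le C$ and $|w|\le1$, the subgradient inequality and Assumption 1 give

$$\begin{aligned}hr(s,x)+\gamma U_t(s+hf(s,x)+hw)\ge{}&V_t(S_t)-h\eta_t+p_t\cdot(s-S_t)+hq_t\cdot(x-u_t)\\&-C\big(h^2+|s-S_t|^2+h|w|\big).\end{aligned}\tag{12}$$

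Define the loss rate $\Lambda_t$ by

$$h\Lambda_t=V_t(S_t)-hr(S_t,X_t)-\gamma U_t\big(S_t+hf(S_t,X_t)+hw_t\big).$$

The Lipschitz bounds give $|\Lambda_t|\le C$, and telescoping gives $\mathcal L=\langle\Lambda_t\rangle$. Taking $(s,x,w)=(S_t,X_t,w_t)$ in (12) yields

$$\mathcal L\le\mathcal R+\langle q_t\cdot(u_t-X_t)\rangle+C(h+\mathcal W).\tag{13}$$

Taking $(s,x,w)=(S_t,\hat u_t,0)$ yields $q_t\cdot(\hat u_t-u_t)\le\eta_t+Ch$. Moreover,

$$\langle q_t\cdot(u_t-X_t)\rangle=y_0(g)-\sum_i(1-k_0^i)\langle q_t^i\cdot(\hat u_t^i-u_t^i)\rangle .$$

Each bracket in the last sum lies in $[0,C\varepsilon]$. This proves (5).

*Several steps.* Fix $m\le\min(t,1/h)$. Let $Z$ start at $Z_{t-m}=S_{t-m}$ and follow (1), using a command $v_j\in\mathcal X$ at time $t-j$. We consider two cases.

- In case $\iota=1$, the noise is omitted from $Z$, and the $v_j$ are arbitrary random variables.
- In case $\iota=0$, $Z$ receives the same noise as $S$, and $v_j$ is known at time $t-j$.

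Apply the Bellman inequality along $Z$ and the definition of $\Lambda$ along $S$. When $\iota=1$, the Bellman inequality is used pathwise, together with $U_t\ge V_{t+1}-C\sigma^2h$. Subtracting gives

$$\begin{aligned}\mathbb E\sum_{j=1}^m\gamma^{m-j}\Lambda_{t-j}\ge{}&\mathbb E\sum_{j=1}^m\gamma^{m-j}\big(r(Z_{t-j},v_j)-r(S_{t-j},X_{t-j})\big)\\&+\frac{\gamma^m}h\mathbb E\big(V_t(Z_t)-V_t(S_t)\big)-\iota C\sigma^2m .\end{aligned}\tag{14}$$

Let $\Xi$ be the largest norm of a partial sum of $\xi_{t-m},\dots,\xi_{t-1}$. By Doob's inequality, $\mathbb E\Xi^2\le4\sigma^2mh$. Both trajectories stay within $\Gamma=C(mh+\Xi)$ of $S_t$. Therefore

$$r(Z_{t-j},v_j)-r(S_{t-j},X_{t-j})=b(S_t)\cdot(v_j-X_{t-j})+O(\Gamma),$$

$$Z_t-S_t=h\sum_{j=1}^m\big(G(S_t)(v_j-X_{t-j})-w_{t-j}\big)+O(mh\Gamma+\iota\Xi).$$

Also $|Z_t-S_t|\le Cmh+\iota\Xi$. Bound $V_t(Z_t)$ from below by (12) with $(s,x,w)=(Z_t,u_t,0)$. The leading terms in (14) are bounded for each $j$, so replacing their discount factors by one costs $O(m^2h)$. We obtain

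$$\begin{aligned}\frac1m\sum_{j=1}^m\mathbb E\,q_t\cdot(v_j-X_{t-j})\le{}&\frac1m\sum_{j=1}^m\mathbb E\big(\Lambda_{t-j}+C|w_{t-j}|\big)+\mathbb E\eta_t\\&+C\Big(mh+\sigma\sqrt{mh}+\frac{\iota\sigma}{\sqrt{mh}}\Big).\end{aligned}$$

Multiply by $h\gamma^t$ and sum over $m\le t<N$. Adding the terms $t<m$ on the left and shifting the index of $\Lambda$ on the right cost $O(mh)$, since these terms are bounded. Thus

$$\frac1m\sum_{j=1}^m\langle q_t\cdot(v_j-X_{t-j})\rangle\le\mathcal L+C\Big(\varepsilon+mh+\sigma\sqrt{mh}+\frac{\iota\sigma}{\sqrt{mh}}\Big).$$

The choice $\iota=1$ and $v_j=\hat u_t$ gives (6). For (7), take $\iota=0$ and $v_j^i=u_{t-l(i,j)}^i$ with fixed indices $l(i,j)\ge j$. The $j$th bracket then equals $y_j(g)-\sum_ig_{l(i,j)}^i$, and we take the supremum over these indices. For $mh>1$, both inequalities follow from the boundedness of $g$ and $\mathcal L$. ∎

### F. Proof of Lemma 2

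By Proposition 1(a), $\kappa=\inf_{i,\,l\ge0}K_l^i>0$. First let $g\ge0$ be summable. Then $\mathcal M(g)\ge0$. Scaling and continuity in $\ell^1$ extend (3) to $y_0(g)\le\rho\mathcal M(g)$.

Choose $\zeta_0\in(\vartheta,1)$ with $\sum_lA\vartheta^l(\zeta_0^{-l}-1)\le\kappa/2$. For $\zeta\in[\zeta_0,1)$,

$$\frac\kappa2\sum_{i,j}\zeta^jg_j^i\le\sum_{i,j}\zeta^jg_j^i\sum_{l<j}k_l^i\zeta^{-l}=\sum_{j\ge1}\zeta^jy_j(g)\le\frac{\zeta}{1-\zeta}\mathcal M(g).$$

The last step is summation by parts. Taking $\zeta=\zeta_0^{1/m}$ gives

$$\sum_i\sum_{j\le m}g_j^i\le Cm\,\mathcal M(g).\tag{15}$$

Now let $g$ be as in the lemma. For $\zeta\in[\zeta_0,1)$, the array $\hat g_j^i=\zeta^jg_j^i$ is summable, and

$$\zeta^jy_j(g)-y_j(\hat g)=\sum_{i,l}k_l^i(\zeta^{-l}-1)\hat g_{j+l}^i\qquad(j\ge0).$$

By (15), both the value of this expression at $j=0$ and its average over $j=1,\dots,m$ are at most $\delta_\zeta\mathcal M(\hat g)$ in absolute value, where

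$$\delta_\zeta=C\sum_l(1+l)\vartheta^l(\zeta^{-l}-1)\to0\quad\text{as }\zeta\to1 .$$

By hypothesis, the partial sums of $y_j(g)-a_0-2a_1j$ are nonpositive. They remain so after multiplying the terms by the decreasing weights $\zeta^j$. Hence

$$(1-\delta_\zeta)\mathcal M(\hat g)\le a_0+\frac{2a_1}{1-\zeta},\qquad y_0(g)\le(\rho+\delta_\zeta)\mathcal M(\hat g).$$

Choose $\zeta$ so that $\delta_\zeta<1$ and $(\rho+\delta_\zeta)/(1-\delta_\zeta)\le\rho'$. ∎

### G. Proof of Lemma 3

For large $n$ we choose an array $g'\ge0$ on $\mathbb Z$ with total mass $n$, supported on a fixed finite set that excludes $0$. Its $n$-periodization is a cycle. By Assumption 3, uniformly for $1\le m\le n/2$,

$$D_m=\sum_{j=1}^my_j(g')-m+o(1),\qquad D_{-m}=m-\sum_{j=1-m}^0y_j(g')+o(1),$$

where the errors are $O(n^2\vartheta^{n/2})$.

We use the following observation. If a sequence $a_m>0$ has a limit of at least one, then $m-na_m+O(1)<0$ for all $m\le n/2$ once $n$ is large. Indeed, $a_m\ge3/4$ for all but finitely many $m$.

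Suppose first that all $K_l^i$ with $l\ge0$ are positive. Choose a finitely supported $g\ge0$ with $\mathcal M(g)<1$ and $y_0(g)>1-\delta$. If $\rho>1$, require $y_0(g)>1$. Put $g'=g+(n-\|g\|_1)e_{-1}^1$. Then

$$D_m\le\mathcal M(g)-1+o(1),\qquad D_{-1}=1-y_0(g)+o(1),$$

and $D_{-m}=m-nK_{m-2}^1+O(1)$ for $m\ge2$. For large $n$, $D_{-1}\le\delta$ and all the other values are negative. If $\rho>1$, then $D_{-1}<0$ as well.

Otherwise, take $i,l$ as in the proof of Proposition 1(a), and put $g'=ne_{l+1}^i$. Then

$$D_m=n(K_l^i-K_{l-m}^i)-m+o(1)<0,\qquad D_{-m}=m-n(K_{l+m}^i-K_l^i)+o(1)<0 .$$

Finally, mix the cycle, with a small weight, with the cycle whose entries off the multiples of $n$ are all equal. This makes those entries positive and preserves the strict inequalities. ∎
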